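\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\vstat}{\mathrm{VSTAT}}

\title{Super-cubic statistical query lower bounds\\ for sparse Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

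\begin{document}
\maketitle

\begin{abstract}
The graph of a Gaussian graphical model with $p$ variables, maximum degree $d$ and edges of constant strength can be recovered from $O(d\log p)$ samples, however ill-conditioned the model is. The known estimators with this guarantee search over all neighborhoods. The strongest evidence against efficient estimators comes from sparse PCA, and it stops at about $d^2$ samples. In this paper, we prove two lower bounds that go beyond this quadratic barrier. The first is for statistical query algorithms: with polynomially many queries they need sample size $d^{\theta-o(1)}$, where $\theta=2\log(2e)/\log 3>3.08$. The second is for low-degree polynomial tests: they fail up to $d^{6/\omega-o(1)}\log p$ samples, where $\omega$ is the exponent of matrix multiplication, so that $6/\omega>2.52$. In both cases the model consists of a known graph of degree four and one hidden clique. The bounds follow from a reduction that turns a short formula for a family of nearly orthogonal vectors into a hard family of graphical models. We apply it to Ryser's formula and to fast matrix multiplication. Finally, we obtain a statistical query lower bound of $k^{1.54}$ samples for $k$-sparse linear regression with a Gaussian design of known covariance.
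\end{abstract}

\noindent\textbf{Keywords:} Gaussian graphical models, statistical queries, low-degree polynomials, computational--statistical gaps, sparse linear regression.

\section{Introduction}

A basic task in high-dimensional statistics is to find the conditional independence graph of a random vector from few observations. For a Gaussian vector with $p$ coordinates, this graph is the sparsity pattern of the precision matrix. Statistically, the task is well understood. If the graph has maximum degree $d$ and every edge has partial correlation bounded away from zero, then $O(d\log p)$ samples suffice, with no assumption on the spectrum of the model \citep{misra2020}. Algorithmically, much less is known. The estimators behind this bound take time $p^{O(d)}$, while the guarantees for fast estimators require conditions on the spectrum, on incoherence, or on the signs and sizes of the interactions.

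How many samples does an efficient algorithm need when no such condition is available? \citet{kelner2024} gave evidence that it needs about $d^2$. Their hard models hide a clique among independent variables, which is an instance of sparse PCA. That problem becomes easy with $O(d^2\log p)$ samples. To our knowledge, it has remained open whether graph selection is any harder than this.

In this paper, we show that it is harder in the two restricted models of computation that are standard for such questions. A statistical query algorithm with polynomially many queries needs sample size more than $d^{3.08}$ (Theorem~\ref{thm:cubic}). Low-degree polynomial tests fail with $d^{2.52}\log p$ samples (Theorem~\ref{thm:lowdeg}). Both results are unconditional, and all edges of the hard models have partial correlation at least $1/3$ in absolute value.

The idea is to hide the clique in a known graph that carries out a linear computation. The clique forces the sum of its variables to be small. We arrange the computation so that this sum involves heavy cancellation, and what survives is almost uncorrelated with anything that the learner can try. The cancellation comes from identities in algebraic complexity. The same construction gives a gap for sparse linear regression with known covariance (Theorem~\ref{thm:regression}). Our bounds are polynomial in $d$. We do not decide whether some larger polynomial in $d$ and $\log p$ is enough for an efficient algorithm.

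\subsection{Literature review}

The standard estimators are neighborhood selection \citep{meinshausen2006}, the graphical lasso \citep{ravikumar2011} and CLIME \citep{cai2011}. Their analyses depend on incoherence, on eigenvalue bounds, or on related norms. \citet{misra2020} showed that such conditions are not needed information-theoretically. \citet{kelner2020} removed them in polynomial time for attractive and walk-summable models, and left the general case open. If one observes a trajectory of the Glauber dynamics in place of independent samples, there is a polynomial-time algorithm for general sparse models \citep{shen2026}. We consider only independent samples.

The closest work on lower bounds is that of \citet{kelner2024}. They observed that a strong negative sparse spike is a graphical model with one clique, and they proved a quadratic low-degree lower bound for it. They and \citet{buhai2024} also derived quadratic lower bounds for improper sparse regression with unknown covariance. We take from this work the use of a negative spike. \citet{kelner2023} proposed to study sparse regression through the number of sparse combinations of the features that are nearly uncorrelated. Our constructions are lower bounds on this number. Other hardness results for sparse regression concern fixed designs or estimators that are required to be sparse \citep{zhang2014,gupte2024}.

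The tools that convert small correlations into lower bounds are standard. They are the pairwise correlation argument of \citet{feldman2017} for statistical queries \citep{kearns1998}, and the formula of \citet{bandeira2020} for the low-degree method \citep{hopkins2018} in spiked Wishart models. We include short proofs of both. Circuits were encoded in discrete Markov random fields by \citet{bogdanov2008}. The identities that we use are due to \citet{ryser1963} and to the line of work begun by \citet{strassen1969}. What is new here is the use of these identities to produce nearly orthogonal sparse combinations, and their realization in graphical models with strong edges.

\subsection{Notation}

We write $[s]=\{1,\dots,s\}$, and $\ones_S$ is the indicator vector of a set $S$. For a vector, $\norm{\cdot}$ is the Euclidean norm, and $\cos(u,u')=\ip{u}{u'}/(\norm{u}\norm{u'})$. Tensors are treated as vectors. For a matrix, $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ are the operator, Frobenius and nuclear norms, and $\perm$ is the permanent. Logarithms are natural. Throughout,
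\[
\theta=\frac{2\log(2e)}{\log 3}=3.0823\ldots,
\]
and $\omega$ is the exponent of matrix multiplication over the rationals. It is known that $2\le\omega<2.372$ \citep{alman2025}.

\section{Graph selection and table lookups}

In this section we define the learning problem and the two models of computation. We then reduce lower bounds for graph selection to a question about integer vectors. All proofs are in the appendices.

\subsection{Background on statistical queries and low-degree tests}

The graph of a positive definite matrix $\Theta\in\R^{p\times p}$ has an edge $\{i,j\}$ whenever $i\ne j$ and $\Theta_{ij}\ne0$.

\begin{definition}[\textbf{Sparse models with strong edges}]
The class $\M(p,d)$ consists of the positive definite $\Theta\in\R^{p\times p}$ whose graph has maximum degree at most $d$, and which satisfy $\abs{\Theta_{ij}}\ge\frac13\sqrt{\Theta_{ii}\Theta_{jj}}$ on every edge.
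\end{definition}

A statistical query algorithm has access to a distribution $P$ through the oracle $\vstat(n)$ of \citet{feldman2017}. A query is a measurable function $\phi$ with values in $[0,1]$. If $\mu=\E_P\phi$, the oracle may return any number within
\[
\max\Big\{\frac1n,\sqrt{\frac{\mu(1-\mu)}{n}}\Big\}
\]
of $\mu$. This is the accuracy with which $n$ samples estimate a probability, and we call $n$ the sample size. The algorithm may be adaptive and randomized, and its computation between queries is free. We say that it \emph{learns} $\M(p,d)$ if, for every $\Theta\in\M(p,d)$ and every valid oracle for $\Nor(0,\Theta^{-1})$, it outputs the graph of $\Theta$ with probability at least $1/2$.

A low-degree test is a polynomial $F$ in the $np$ entries of $n$ independent samples. It is used to tell a null model from a mixture of alternatives, and it fails if the two means of $F$ differ by much less than its standard deviation under the null. Failure of all polynomials of degree well above $\log p$ is commonly taken as evidence that no polynomial-time test exists \citep{hopkins2018}. In our testing problems every alternative has a different graph from the null, so an algorithm that recovers the graph also solves the testing problem.

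\subsection{Table systems}

\begin{definition}[\textbf{Table system}]
A table system $\T=(T_1,\dots,T_k)$ is a list of nonempty finite subsets of $\Z^J$. Its size is
\[
\abs{\T}=J+\sum_{i=1}^k\sum_{v\in T_i}(1+\norm{v}_1).
\]
A selection is a tuple $y=(v_1,\dots,v_k)\in T_1\times\dots\times T_k$, and its sum is $u_y=v_1+\dots+v_k$.
\end{definition}

We look for selections whose sums are nearly orthogonal and whose number is superpolynomial in $\abs{\T}$. Two of so many selections must share an entry. If the entries were orthonormal, the two sums would then have cosine at least $1/k$. To get below $1/k$, the entries of a selection have to cancel one another.

\subsection{Connection to graphical models}

Our first theorem says that every table system occurs inside a graphical model of degree four with strong edges.

\begin{theorem}[\textbf{Embedding}]\label{thm:embed}
Let $\T$ be a table system with $k\ge4$ tables, and let $p\ge2\abs{\T}$. There are a matrix $\Theta_0\in\M(p,4)$ and distinct $k$-element sets $S_y\subseteq[p]$, one for each selection $y$, with the following properties.
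\begin{enumerate}
\item No edge of $\Theta_0$ lies inside $S_y$, and
\begin{equation}\label{eqn:planted}
\Theta_y=\Theta_0+\ones_{S_y}\ones_{S_y}^\top\in\M(p,k).
\end{equation}
\item The vectors $w_y=\Theta_0^{-1/2}\ones_{S_y}$ satisfy $\norm{w_y}^2\le2p^8$. If $u_y$ and $u_{y'}$ are nonzero, then
\[
\abs{\cos(w_y,w_{y'})}\le\abs{\cos(u_y,u_{y'})}+p^{-3}.
\]
\end{enumerate}
\end{theorem}

The graph of $\Theta_y$ is the graph of $\Theta_0$ together with a clique on $S_y$. After the change of variables $x\mapsto\Theta_0^{1/2}x$, the null model $\Theta_0$ is standard Gaussian and $\Theta_y$ is a negative spike in the direction $w_y$. This leads to the following criterion.

\begin{theorem}[\textbf{From nearly orthogonal sums to lower bounds}]\label{thm:criterion}
Let $\T$ be a table system with $k$ tables, where $4\le k\le d$, and let $p\ge2\abs{\T}$. Suppose that there are $N\ge4$ selections whose sums are nonzero and have pairwise cosines at most $\alpha$ in absolute value, where $p^{-1/2}\le\alpha\le1/4$. If $n\le1/(16\alpha^2)$, then every algorithm that learns $\M(p,d)$ from $\vstat(n)$ makes at least $N/p^6$ queries.
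\end{theorem}

Cosines of order $1/k$ give a quadratic bound. The next section gives two table systems with polynomially smaller cosines.

\section{Lower bounds for a hidden clique}

Both constructions have the same form. We fix a tensor that is a sum of $k$ rank-one terms, and we apply a random sign matrix $g$ to each of its factors. Each rank-one term depends on $g$ only through a few vectors with small integer entries, so all its possible values fit in a small table. The full tensor depends on much more of $g$.

\subsection{A super-cubic bound for statistical queries}

Our main result is the following.

\begin{theorem}[\textbf{Super-cubic sample size}]\label{thm:cubic}
For every $\varepsilon>0$ there are constants $c,C,d_0>0$ with the following property. Let $d\ge d_0$, $p\ge d^{C\log\log d}$ and $n\le d^{\theta-\varepsilon}$. Then every algorithm that learns $\M(p,d)$ from $\vstat(n)$ makes at least
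\[
p^{\,c\log d/\log\log d}
\]
queries. This holds even if the algorithm is given $\Theta_0$ and is told that the model has the form~\eqref{eqn:planted}.
\end{theorem}

At the smallest admissible $p$, exhaustive search needs $O(d\log p)=d^{1+o(1)}$ samples, while a polynomial number of queries does not suffice at sample size $d^{3.08}$. The theorem also applies with $d$ fixed and $p\to\infty$. It then shows that the exponent of $p$ in the number of queries must grow with $d$.

The value of $\theta$ arises as follows. Take $s$ pairs of nearly orthogonal vectors. For each of the $2^s$ ways of choosing one vector from every pair, form the symmetrized tensor product of the chosen vectors, and add these products with random signs. Ryser's formula writes each product as a signed sum of $2^s$ rank-one tensors. These tensors repeat across the products, so that only $k=3^s$ of them occur in total. On the other hand, the squared cosine between the sum and any rank-one tensor is at most about $2^{-s}\cdot s!/s^s\approx(2e)^{-s}$. The first factor comes from the signs and the second from symmetrization. We show that superpolynomially many such sums have pairwise cosines of about this size, and $(2e)^{2s}=k^{\theta}$.

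\subsection{A super-quadratic bound for low-degree tests}

The second construction has a smaller exponent, but it withstands far more computation, and it applies to low-degree tests.

\begin{theorem}[\textbf{Low-degree tests}]\label{thm:lowdeg}
For every $\varepsilon>0$ there are constants $c,d_0>0$ such that the following holds whenever $d\ge d_0$ and $\log p\ge d^4$.
\begin{enumerate}
\item There are $\Theta_0\in\M(p,4)$ and a prior $\pi$ on matrices in $\M(p,d)$ of the form~\eqref{eqn:planted} such that, for all $n\le d^{6/\omega-\varepsilon}\log p$, every polynomial $F$ of degree at most $d^c\log p$ in $n$ samples satisfies
\[
\abs{\E_\pi F-\E_0F}\le d^{-c}\sqrt{\Var_0F}.
\]
Here the subscript $0$ refers to samples from $\Nor(0,\Theta_0^{-1})$, and $\pi$ to samples from $\Nor(0,\Theta^{-1})$ for a single draw $\Theta\sim\pi$.
\item If $n\le d^{6/\omega-\varepsilon}$, then every algorithm that learns $\M(p,d)$ from $\vstat(n)$ makes at least $p^{d^c}$ queries.
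\end{enumerate}
\end{theorem}

The tensor here is that of $\nu\times\nu$ matrix multiplication. It is a sum of $\nu^3$ orthogonal terms, which leads to cosines of about $\nu^{-3}$, but it needs only $\nu^{\omega+o(1)}$ tables. The schoolbook algorithm would give exactly the quadratic bound. Strassen's algorithm already gives the exponent $6/\log_27>2.13$, and the current bound on $\omega$ gives more than $2.52$.

\subsection{Comparison with existing results}

The lower bound of \citet{kelner2024} compares a model with one clique to a model with independent variables. No choice of alternative in $\M(p,d)$ can raise the exponent above two for that null. Indeed, if $\Theta\in\M(p,d)$ has an edge $\{i,j\}$, then some pair of variables has correlation $\Omega(1/d)$ in absolute value. Otherwise the correlation matrix of the at most $2d$ neighbors of $i$ or $j$ would be close to the identity in operator norm. The partial correlation of $i$ and $j$ is determined by that matrix, so it would be smaller than $1/3$. Thresholding the sample correlations therefore rejects independence with $O(d^2\log p)$ samples. Our null model avoids this test because it is already strongly correlated.

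Theorem~\ref{thm:lowdeg} raises the low-degree exponent from $2$ to $6/\omega$, and Theorem~\ref{thm:cubic} gives $\theta$ for statistical queries. In one respect the earlier result is broader. It allows $d$ to be a fixed power of $p$, whereas our theorems require $d=p^{o(1)}$. This range includes $d=\mathrm{polylog}(p)$. It is therefore enough to rule out, in each of the two models of computation, a general guarantee of the form $d^2\,\mathrm{polylog}(p)$ when the polylogarithmic factor is the usual $O(\log p)$. For statistical queries, Theorem~\ref{thm:cubic} rules out $d^{3}\,\mathrm{polylog}(p)$ with any polylogarithmic factor.

\subsection{Sparse linear regression with known covariance}

In the regression lower bounds of \citet{kelner2024} and \citet{buhai2024}, the covariance of the design is unknown and carries the hidden structure. In our construction $\Theta_0$ is public, and this gives a gap for a fixed covariance.

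\begin{theorem}[\textbf{Known covariance}]\label{thm:regression}
For every $\varepsilon>0$ there are constants $c,C,k_0>0$ such that, for all $k\ge k_0$ and $p\ge k^{C\log\log k}$, there is a covariance matrix $\Sigma$ with $\Sigma^{-1}\in\M(p,4)$ and the following property. Let $X\sim\Nor(0,\Sigma)$ and $Y=\ip{\beta}{X}+\xi$, where $\xi\sim\Nor(0,1)$ is independent of $X$, and $\beta$ has at most $k$ nonzero entries and satisfies $\beta^\top\Sigma\beta=1$. Suppose that for every such $\beta$, an algorithm with access to $\vstat(n)$ for $(X,Y)$ outputs, with probability at least $1/2$, a function $F$ with
\[
\E\big(F(X)-\ip{\beta}{X}\big)^2\le1/4.
\]
If $n\le k^{\theta/2-\varepsilon}$, then the algorithm makes at least $p^{\,c\log k/\log\log k}$ queries.
\end{theorem}

Here $\theta/2>1.54$, whereas best subset selection needs $O(k\log p)$ samples. The predictor $F$ need not be sparse or linear.

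\section{Conclusion}

We have shown that, for statistical queries and for low-degree tests, learning a sparse Gaussian graphical model is polynomially harder than the sparse PCA barrier suggests. The hard models are ill-conditioned, but they have strong edges and only one unknown clique.

Two questions remain. The first is whether similar bounds follow by reduction from a standard hardness assumption. The second is whether the exponent of $d$ is finite at all. By Theorem~\ref{thm:criterion}, for statistical queries it is infinite if, for every $C$ and arbitrarily large $k$, there is a table system with $k$ tables and $\max\{\abs{\T},k^{2C}\}^C$ nonzero sums of pairwise cosine at most $k^{-C}$ in absolute value. We do not know such a system.

\appendix

\section{Some auxiliary lemmas}

This appendix collects the lemmas used in the proofs of the theorems. They are proved in Appendix~\ref{app:lemmas}.

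\subsection{Correlations between distributions}

\begin{lemma}[\textbf{Adapted from \citealp{feldman2017}}]\label{lem:sq}
Let $P_1,\dots,P_N$ have densities $L_1,\dots,L_N$ with respect to $P_0$. Suppose that $\E_0L_i^2-1\le B$ for all $i$, and that $\abs{\E_0L_iL_j-1}\le1/(4n)$ for $i\ne j$. Consider a task in which no output is correct for two different $P_i$. An algorithm that solves it from $\vstat(n)$ with probability at least $1/2$, for each of $P_1,\dots,P_N$, makes at least $(N/2-1)/(4nB)$ queries.
\end{lemma}

For a symmetric matrix $\Delta$ with $\norm{\Delta}<1$, let $L_\Delta$ be the density of $\Nor(0,I+\Delta)$ with respect to $\Nor(0,I)$.

\begin{lemma}[\textbf{Gaussian correlations}]\label{lem:gauss}
Under the standard Gaussian measure,
\[
\E L_\Delta L_{\Delta'}=\det(I-\Delta\Delta')^{-1/2}.
\]
In particular, if $\Delta=-bb^\top$ and $\Delta'=-b'b'^\top$, then this equals $(1-\ip{b}{b'}^2)^{-1/2}$.
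\end{lemma}

\begin{lemma}[\textbf{Adapted from \citealp{bandeira2020}}]\label{lem:ld}
Let $\pi$ be a finitely supported prior on vectors of norm less than one. Let $\E_\pi$ refer to $n$ samples from $\Nor(0,I-bb^\top)$ with $b\sim\pi$, and $\E_0$ to $n$ standard Gaussian samples. Then every polynomial $F$ of degree at most $D$ satisfies
\[
(\E_\pi F-\E_0F)^2\le\Var_0F\cdot\sum_{1\le j\le D/2}\Big(\frac{e(n+j)}{j}\Big)^j\,\E\ip{b}{b'}^{2j},
\]
where $b$ and $b'$ are independent draws from $\pi$.
\end{lemma}

\subsection{Random sign matrices}

For $g,g'\in\{\pm1\}^{m\times r}$, write $G(g,g')=g^\top g'/m$. We say that $g$ is \emph{$\eta$-good} if all eigenvalues of $G(g,g)$ lie in $[1-\eta,1+\eta]$. If $g$ and $g'$ are $\eta$-good, then $\norm{G(g,g')}\le1+\eta$.

\begin{lemma}[\textbf{Many weakly overlapping sign matrices}]\label{lem:signs}
For every $\eta\in(0,1/2]$ there is a constant $K_\eta$ such that the following holds for $r\ge2$ and $m\ge K_\eta r$.
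\begin{enumerate}
\item At least half of all sign matrices are $\eta$-good. If $g$ is $\eta$-good and $g'$ is uniform among the $\eta$-good matrices, then
\[
\E\exp\big(m\norm{G(g,g')}_F^2/8\big)\le e^{r^2}.
\]
\item If $16r^2/m\le\tau<r$, then there is a set of at least $e^{m\tau/16}$ matrices, all $\eta$-good, such that $\norm{G(g,g')}_F^2\le\tau$ for any two distinct members $g,g'$.
\end{enumerate}
\end{lemma}

\subsection{Signed sums of permanents}

Let $\zeta=(\zeta_a)$ be a family of signs indexed by $a\in\{1,2\}^s$. Index the coordinates of $\CC^{2s}$ by $[s]\times\{1,2\}$, write $x_i=(x_{i,1},x_{i,2})$, and define
\[
f(x)=\sum_{a\in\{1,2\}^s}\zeta_a\prod_{i=1}^sx_{i,a_i},\qquad
\Lambda=\max\big\{\abs{f(x)}:x\in\CC^{2s},\ \norm{x_1}=\dots=\norm{x_s}=1\big\}.
\]
The next lemma is a case of the Kahane--Salem--Zygmund inequality.

\begin{lemma}[\textbf{Choice of signs}]\label{lem:ksz}
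There are signs $\zeta$ for which $\Lambda^2\le100s\log(5s)$.
\end{lemma}

For a real $2s\times2s$ matrix $G$, let $G[a,a']$ be the $s\times s$ matrix whose $(i,l)$ entry is $G_{(i,a_i),(l,a'_l)}$, and put
\[
\Phi(G)=\sum_{a,a'}\zeta_a\zeta_{a'}\perm G[a,a'].
\]
The following estimate is the main step in the proof of Theorem~\ref{thm:cubic}.

\begin{lemma}[\textbf{Small nuclear norm forces cancellation}]\label{lem:perm}
Let $\eta\in(0,1)$.
\begin{enumerate}
\item If $G$ is symmetric with all eigenvalues at least $1-\eta$, then $\Phi(G)\ge(1-\eta)^s2^s$.
\item If $\norm{G}\le1+\eta$ and $\norm{G}_*\le\eta^3s$, then
\[
\abs{\Phi(G)}\le\Lambda^2e^{-s}\Big(\frac{1+\eta}{1-\eta}\Big)^se^{e\eta s}.
\]
\end{enumerate}
\end{lemma}

\section{Proofs of theorems}

\subsection{Proof of Theorem~\ref{thm:embed}}

We define a Gaussian vector by a triangular system of equations. Each occurrence of $\xi$ below denotes a new independent standard Gaussian variable, and $Z\sim\Nor(0,I_J)$ is independent of all of them.

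For $\ell\in[J]$, let $n_\ell=\sum_i\sum_{v\in T_i}\abs{v_\ell}$, and create a chain of copies
\[
C_{\ell,0}=p^3Z_\ell,\qquad C_{\ell,r}=C_{\ell,r-1}+\xi\quad(1\le r\le n_\ell).
\]
For each $i\in[k]$ and $v\in T_i$, write $v=\sum_{t=1}^{\norm{v}_1}\epsilon_te_{\ell(t)}$ as a sum of signed standard basis vectors. Create accumulators and an output,
\[
A^{i,v}_0=\xi,\qquad A^{i,v}_t=A^{i,v}_{t-1}+\epsilon_tC_{\ell(t),r(t)}+\xi\quad(1\le t\le\norm{v}_1),\qquad O^{i,v}=A^{i,v}_{\norm{v}_1}+\xi.
\]
Choose the indices $r(t)\ge1$ so that every copy $C_{\ell,r}$ with $r\ge1$ is used exactly once over all table entries. The number of variables is $J+\sum_{i,v}(2\norm{v}_1+2)\le2\abs{\T}$. Add independent standard Gaussian variables to reach $p$ in total. Call the resulting vector $X$, and let $\Theta_0$ be its precision matrix.

Each equation states that a linear form $\ip{h}{X}$ is standard Gaussian, and these $p$ forms are independent. Hence $\Theta_0=\sum_hhh^\top$. The form for $C_{\ell,0}$ has a single nonzero coefficient, equal to $p^{-3}$. All other forms have coefficients in $\{0,\pm1\}$. So the off-diagonal entries of $\Theta_0$ are integers. Each variable occurs in at most three equations and shares an equation with at most four other variables. Thus the diagonal entries are at most $3$, the degrees are at most $4$, and $\Theta_0\in\M(p,4)$.

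For $y=(v_1,\dots,v_k)$, let $S_y$ be the set of outputs $O^{1,v_1},\dots,O^{k,v_k}$. These sets are distinct. In $\Theta_0$, an output has diagonal entry $1$ and a single neighbor, which is an accumulator. In $\Theta_y$, the selected outputs therefore have diagonal entry $2$ and degree $k$, and the new off-diagonal entries equal $1$. This proves part 1.

Unrolling the equations gives
\[
\ip{\ones_{S_y}}{X}=p^3\ip{u_y}{Z}+\ip{z_y}{\boldsymbol\xi},
\]
where $\boldsymbol\xi$ collects the noise variables. A noise variable in the $\ell$-th chain has coefficient at most $n_\ell\le p$ in absolute value, and every other coefficient is $0$ or $1$. So $\norm{z_y}^2\le p^3$. Taking covariances,
\[
\ip{w_y}{w_{y'}}=\ones_{S_y}^\top\Theta_0^{-1}\ones_{S_{y'}}=p^6\ip{u_y}{u_{y'}}+\ip{z_y}{z_{y'}}.
\]
Since $\norm{u_y}\le\abs{\T}\le p$, we get $\norm{w_y}^2\le2p^8$. Moreover $\norm{w_y}\ge p^3\norm{u_y}$, and a nonzero integer vector has norm at least one. Dividing the last display by $\norm{w_y}\norm{w_{y'}}$ proves part 2. \qed

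\subsection{Proof of Theorem~\ref{thm:criterion}}

Apply Theorem~\ref{thm:embed} and the change of variables $x\mapsto\Theta_0^{1/2}x$. The null model becomes $\Nor(0,I)$. The model $\Theta_y$ gets precision matrix $I+w_yw_y^\top$, so it becomes
\begin{equation}\label{eqn:spike}
\Nor(0,I-b_yb_y^\top),\qquad b_y=\frac{w_y}{\sqrt{1+\norm{w_y}^2}}.
\end{equation}
Let $L_y$ be its density with respect to the null. For two of the $N$ selections,
\[
\abs{\ip{b_y}{b_{y'}}}\le\abs{\cos(w_y,w_{y'})}\le\alpha+p^{-3}\le2\alpha\le1/2.
\]
We have $(1-x)^{-1/2}\le1+x$ for $0\le x\le1/4$. By Lemma~\ref{lem:gauss}, it follows that
\[
0\le\E_0L_yL_{y'}-1\le4\alpha^2\le\frac1{4n}.
\]
The same lemma gives
\[
\E_0L_y^2=(1-\norm{b_y}^4)^{-1/2}\le(1-\norm{b_y}^2)^{-1/2}=(1+\norm{w_y}^2)^{1/2}\le2p^4.
\]
The $N$ models lie in $\M(p,d)$ and have distinct graphs. We apply Lemma~\ref{lem:sq} with $B=2p^4$. Since $n\le p/16$ and $N\ge4$, the number of queries is at least $(N/4)/(p^5/2)\ge N/p^6$. Note that the argument uses only the models $\Theta_y$, so it also covers algorithms that know $\Theta_0$. \qed

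\subsection{Proof of Theorem~\ref{thm:cubic}}\label{app:cubic}

Set
\[
\eta=\min\{\varepsilon/15,1/10\},\qquad s=\lfloor\log_3d\rfloor,\qquad m=\Big\lfloor\frac{\log p}{5\log s}\Big\rfloor,\qquad K=\max\{2K_\eta,128/\eta^6\}.
\]
If $C$ is large enough, then $p\ge d^{C\log\log d}$ implies $m\ge Ks$. Fix signs $\zeta$ as in Lemma~\ref{lem:ksz}. We take $d_0$ so large that $s\ge8$ and $\Lambda^2\le e^{\eta s}$.

We first build the tables. For $g\in\{\pm1\}^{m\times2s}$ with columns $g_{i,1},g_{i,2}$, $i\in[s]$, define
\[
u(g)=\sum_{a\in\{1,2\}^s}\zeta_a\sum_{\rho}g_{\rho(1),a_{\rho(1)}}\otimes\dots\otimes g_{\rho(s),a_{\rho(s)}}\in\Z^{m^s},
\]
where $\rho$ ranges over the permutations of $[s]$. For any vectors $h_1,\dots,h_s$, Ryser's inclusion--exclusion identity reads
\[
\sum_{\rho}h_{\rho(1)}\otimes\dots\otimes h_{\rho(s)}=\sum_{A\subseteq[s]}(-1)^{s-\abs{A}}\Big(\sum_{i\in A}h_i\Big)^{\otimes s}.
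\]
(On expanding the right-hand side, every term that misses an index cancels.) Apply this with $h_i=g_{i,a_i}$. The tensor belonging to the pair $(a,A)$ depends only on the word $\kappa\in\{0,1,2\}^s$ that equals $a$ on $A$ and $0$ elsewhere. Collecting terms,
\begin{equation}\label{eqn:ryser}
u(g)=\sum_{\kappa\in\{0,1,2\}^s}\lambda_\kappa\Big(\sum_{i:\kappa_i\ne0}g_{i,\kappa_i}\Big)^{\otimes s},
\end{equation}
where the integers $\lambda_\kappa$ do not depend on $g$ and satisfy $\abs{\lambda_\kappa}\le2^s$. For each $\kappa$, let
\[
T_\kappa=\big\{\lambda_\kappa x^{\otimes s}:x\in\{-s,\dots,s\}^m\big\}.
\]
This is a table system $\T$ with $3^s\le d$ tables, and by~\eqref{eqn:ryser} every $u(g)$ is the sum of a selection. Since $m\ge s\ge8$, we have $m^s\le s^m$ and $6^{s+1}\le s^s\le s^m$. Therefore
\[
2\abs{\T}\le2m^s+2\cdot3^s(2s+1)^m\big(1+2^s(sm)^s\big)\le6^{s+1}s^{4m}\le s^{5m}\le p.
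\]

Next we choose the selections. Apply Lemma~\ref{lem:signs} with $r=2s$ and $\tau=\eta^6s/2$. Its conditions hold because $m\ge Ks$. We obtain
\[
N\ge\exp(\eta^6ms/32)
\]
matrices, all $\eta$-good, such that any two of them satisfy
\[
\norm{G(g,g')}_*\le\sqrt{2s}\,\norm{G(g,g')}_F\le\eta^3s.
\]
The inner product of the symmetrized products of $h_1,\dots,h_s$ and of $h'_1,\dots,h'_s$ is $s!$ times the permanent of the matrix $(\ip{h_i}{h'_l})$. Hence
\[
\ip{u(g)}{u(g')}=s!\,m^s\,\Phi(G(g,g')).
\]
By Lemma~\ref{lem:perm}, each of our $N$ tensors is nonzero, and any two of them satisfy
\[
\abs{\cos(u(g),u(g'))}\le\Lambda^2(2e)^{-s}\Big(\frac{(1+\eta)e^{e\eta}}{(1-\eta)^2}\Big)^s\le(2e)^{-s}e^{7\eta s}=:\alpha.
\]
Here we used $\log(1+\eta)+e\eta-2\log(1-\eta)\le6\eta$, which holds for $\eta\le1/10$.

Finally we apply Theorem~\ref{thm:criterion}. We have $p^{-1/2}\le\alpha<1/4$, because $p\ge s^{5s}$ and $s\ge8$. Since $(2e)^{2s}=3^{\theta s}\ge(d/3)^\theta$ and $e^s\le d$,
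\begin{equation}\label{eqn:alpha}
\alpha^{-2}\ge3^{-\theta}d^{\theta-14\eta}.
\end{equation}
For large $d$ this is at least $16d^{\theta-\varepsilon}\ge16n$. So the algorithm makes at least $N/p^6$ queries. From $m\ge\log p/(10\log s)$ we get $N\ge p^{\eta^6s/(320\log s)}$, and the theorem follows for small $c$ and large $d_0$. \qed

\subsection{Proof of Theorem~\ref{thm:lowdeg}}

Choose $\eta\in(0,1)$ with $(6-3\eta)/(\omega+\eta)\ge6/\omega-\varepsilon/2$. The matrix multiplication tensor is
\[
M_\nu=\sum_{i,j,l\in[\nu]}e_{ij}\otimes e_{jl}\otimes e_{li}.
\]
By the characterization of $\omega$ through tensor rank \citep[Chapter 15]{burgisser1997}, there is $\nu_0\ge2$ such that $M_{\nu_0}$ has rank $k_0\le\nu_0^{\omega+\eta}$ over the rationals. Also $k_0\ge\nu_0^2$. Let
\[
t=\lfloor\log_{k_0}d\rfloor,\qquad\nu=\nu_0^t,\qquad k=k_0^t,\qquad r=\nu^2.
\]
Clearing denominators and taking the $t$-th Kronecker power gives
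\[
QM_\nu=\sum_{i=1}^ka_i\otimes a'_i\otimes a''_i,
\]
where $Q$ is a positive integer and all the factors are integer vectors of $\ell_1$ norm at most $R=H^t$. The integer $H$ depends only on $\varepsilon$. Note that
\begin{equation}\label{eqn:nu}
(d/k_0)^{1/(\omega+\eta)}\le\nu\le\sqrt d.
\end{equation}

Let $\T$ consist of $k$ copies of the table $\{x\otimes x'\otimes x'':x,x',x''\in\{-R,\dots,R\}^m\}$. There is a constant $C_1$, depending only on $\varepsilon$, such that for every $m\ge1$,
\[
2\abs{\T}\le2m^3+2k(2R+1)^{3m}\big(1+(mR)^3\big)\le d^{C_1m}.
\]
We take $m=\lfloor\log p/(C_1\log d)\rfloor$, so that $2\abs{\T}\le p$. For large $d$,
\begin{equation}\label{eqn:m}
m\ge\frac{\log p}{2C_1\log d}\ge d^3\ge\nu^6.
\end{equation}
For $g\in\{\pm1\}^{m\times r}$, the tensor
\[
u(g)=Q\,(g\otimes g\otimes g)M_\nu=\sum_{i=1}^k(ga_i)\otimes(ga'_i)\otimes(ga''_i)
\]
is the sum of a selection, which we call $y(g)$.

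Let $g$ and $g'$ be $\frac12$-good, and let $G=G(g,g')$. Rearrange the entries of $G$ into the matrix $\widetilde G_{(i,i'),(j,j')}=G_{ij,i'j'}$. Then
\[
\frac{\ip{u(g)}{u(g')}}{Q^2m^3}=\ip{M_\nu}{G^{\otimes3}M_\nu}=\sum G_{ij,i'j'}G_{jl,j'l'}G_{li,l'i'}=\tr\widetilde G^3.
\]
This is at most $\norm{\widetilde G}_F^3=\norm{G}_F^3$ in absolute value. When $g=g'$ it is at least $\norm{M_\nu}^2/8=\nu^3/8$, because $G\succeq I/2$. Hence
\begin{equation}\label{eqn:mmcos}
\abs{\cos(u(g),u(g'))}\le8\norm{G}_F^3/\nu^3.
\end{equation}

We prove part 2 first. By~\eqref{eqn:m}, Lemma~\ref{lem:signs} applies to $\frac12$-good matrices with $\tau=\nu^\eta$ when $d$ is large. By~\eqref{eqn:mmcos}, it gives $N\ge\exp(m\nu^\eta/16)$ sums with pairwise cosines at most $\alpha=8\nu^{-3+3\eta/2}$. For large $d$ we have $p^{-1/2}\le\alpha\le1/4$, and~\eqref{eqn:nu} gives $1/(16\alpha^2)\ge d^{6/\omega-\varepsilon}$ and $\nu^\eta\ge d^{\eta/4}$. With $c=\eta/10$, it follows from~\eqref{eqn:m} that $N/p^6\ge p^{d^c}$. Theorem~\ref{thm:criterion} now proves part 2.

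For part 1, take $\Theta_0$ from Theorem~\ref{thm:embed}, and let $\pi$ be the law of $\Theta_{y(g)}$ for $g$ uniform among the $\frac12$-good matrices. Let $g,g'$ be independent, let $b,b'$ be the corresponding vectors in~\eqref{eqn:spike}, and put $W=m\norm{G(g,g')}_F^2$. By Theorem~\ref{thm:embed} and~\eqref{eqn:mmcos},
\[
\abs{\ip{b}{b'}}\le8\Big(\frac{W}{mr}\Big)^{3/2}+p^{-3}.
\]
Lemma~\ref{lem:signs} and Markov's inequality show that $W>8r^2+8x$ with probability at most $e^{-x}$, for every $x\ge0$. So for every integer $j\ge1$,
\[
(\E W^{3j})^{1/(3j)}\le8r^2+8\,((3j)!)^{1/(3j)}\le24(r^2+j).
\]
Since $p^{-3}\le(mr)^{-3/2}$, Minkowski's inequality gives
\[
\E\ip{b}{b'}^{2j}\le\Big(\frac{C_2(r^2+j)^3}{m^3r^3}\Big)^j,\qquad C_2=81\cdot24^3.
\]

Put $n_0=m\nu^{6-3\eta}$ and $D_0=m\nu^\eta$. By~\eqref{eqn:nu} and~\eqref{eqn:m}, for large $d$ we have
\[
n\le n_0,\qquad d^c\log p\le D_0\le n_0,\qquad r^6\le D_0^2.
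\]
A linear change of variables preserves the degree of a polynomial, so we may use Lemma~\ref{lem:ld}. For $1\le j\le D_0$, the $j$-th term of its sum is at most the $j$-th power of
\[
\frac{e(n+j)}{j}\cdot\frac{C_2(r^2+j)^3}{m^3r^3}\le\frac{eC_2\cdot2n_0\cdot4(r^6+D_0^2)}{m^3\nu^6}\le16eC_2\,\nu^{-\eta}.
\]
For large $d$ the whole sum is thus at most $32eC_2\nu^{-\eta}\le d^{-2c}$. This proves part 1. \qed

\subsection{Proof of Theorem~\ref{thm:regression}}

Use the construction of Appendix~\ref{app:cubic} with $k$ in place of $d$, and let $\Sigma=\Theta_0^{-1}$. For each of the $N$ selections, let $\beta_y=\ones_{S_y}/\norm{w_y}$ and $\bar w_y=w_y/\norm{w_y}$. Then $\beta_y$ has at most $k$ nonzero entries and $\beta_y^\top\Sigma\beta_y=1$.

As the null distribution we take $X\sim\Nor(0,\Sigma)$ and an independent $Y\sim\Nor(0,2)$. In the coordinates $(\Theta_0^{1/2}X,Y/\sqrt2)$ the null is standard Gaussian, and the model with coefficient vector $\beta_y$ has covariance $I+\Delta_y$, where
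\[
\Delta_y=\frac1{\sqrt2}\begin{pmatrix}0&\bar w_y\\\bar w_y^\top&0\end{pmatrix}.
\]
Write $x=\ip{\bar w_y}{\bar w_{y'}}$. The product $\Delta_y\Delta_{y'}$ is block diagonal with blocks $\bar w_y\bar w_{y'}^\top/2$ and $x/2$. By Lemma~\ref{lem:gauss},
\[
\abs{\E_0L_{\Delta_y}L_{\Delta_{y'}}-1}=\Big|\frac1{1-x/2}-1\Big|\le\abs{x}.
\]
This is at most $1$ for $y=y'$, and at most $2\alpha$ otherwise. For $y\ne y'$ we also have
\[
\E\ip{\beta_y-\beta_{y'}}{X}^2=2-2x>1,
\]
because $\alpha<1/4$. So no predictor is correct for two different selections. By~\eqref{eqn:alpha}, $n\le k^{\theta/2-\varepsilon}\le1/(8\alpha)$ for large $k$. Lemma~\ref{lem:sq} with $B=1$ then gives at least $(N/2-1)/(4n)\ge N/p^6$ queries. We bounded $N/p^6$ from below in Appendix~\ref{app:cubic}. \qed

\section{Proofs of lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:sq}}

Fix a query $\phi$ with means $\mu_i=\E_{P_i}\phi$, and put $V=\mu_0(1-\mu_0)\ge\Var_0\phi$. Say that $\phi$ excludes $i$ if $\mu_0$ is not a valid answer under $P_i$. In that case $\delta=\abs{\mu_i-\mu_0}$ exceeds both $1/n$ and $\sqrt{\mu_i(1-\mu_i)/n}$, and so
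\[
V\le\mu_i(1-\mu_i)+\delta<2n\delta^2.
\]
Suppose that the set $A$ of excluded indices is nonempty. Then $V>0$, since each $P_i$ has a density with respect to $P_0$. With $\epsilon_i$ the sign of $\mu_i-\mu_0$, the Cauchy--Schwarz inequality gives
\[
\abs{A}\sqrt{\frac V{2n}}<\E_0\Big[(\phi-\mu_0)\sum_{i\in A}\epsilon_i(L_i-1)\Big]\le\sqrt V\sqrt{\abs{A}B+\frac{\abs{A}^2}{4n}}.
\]
Therefore $\abs{A}\le4nB$.

Consider the oracle that returns $\mu_0$ whenever this is valid, and the exact mean otherwise. Suppose that the algorithm makes at most $q$ queries. Fix its random bits, and run it for at most $q$ queries with all answers computed under $P_0$. These queries exclude at most $4nBq$ indices. For every other index, the run against our oracle is this same run, and its output is correct for at most one index. Averaging over the random bits gives $N/2\le4nBq+1$. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

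Let $\Sigma=I+\Delta$ and $\Sigma'=I+\Delta'$. The matrix $\Sigma^{-1}+\Sigma'^{-1}-I$ is positive definite, because $\Sigma,\Sigma'\prec2I$. A Gaussian integral gives
\[
\E L_\Delta L_{\Delta'}=\big(\det\Sigma\cdot\det(\Sigma^{-1}+\Sigma'^{-1}-I)\cdot\det\Sigma'\big)^{-1/2}=\det(\Sigma+\Sigma'-\Sigma\Sigma')^{-1/2},
\]
and $\Sigma+\Sigma'-\Sigma\Sigma'=I-\Delta\Delta'$. In the special case, $\Delta\Delta'$ has rank at most one and trace $\ip{b}{b'}^2$. \qed

\subsection{Proof of Lemma~\ref{lem:ld}}

Let $L^b$ be the density of $n$ samples from $\Nor(0,I-bb^\top)$ with respect to the null, and let $L^b_i$ be its Hermite component of degree $i$. For $0\le t\le1$, the Ornstein--Uhlenbeck operator with correlation $t$ multiplies $L^b_i$ by $t^i$. It also maps $L^b$ to $L^{tb}$, since it replaces each sample $X$ by $tX+\sqrt{1-t^2}\,Z$ with $Z$ standard Gaussian. By Lemma~\ref{lem:gauss},
\[
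\sum_{i\ge0}t^i\,\E_0L^b_iL^{b'}_i=\big(1-t^2\ip{b}{b'}^2\big)^{-n/2}=\sum_{j\ge0}\binom{n/2+j-1}{j}t^{2j}\ip{b}{b'}^{2j}.
\]
Comparing coefficients and averaging over $b$ and $b'$, the function $U=\sum_{1\le i\le D}\E_{b\sim\pi}L^b_i$ satisfies
\[
\E_0U^2=\sum_{1\le j\le D/2}\binom{n/2+j-1}{j}\E\ip{b}{b'}^{2j}.
\]
The binomial coefficient is at most $(n+j)^j/j!\le(e(n+j)/j)^j$. Finally, $\E_\pi F-\E_0F=\E_0[(F-\E_0F)U]$, and the Cauchy--Schwarz inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:signs}}

For an $m\times r$ matrix of independent signs, all singular values lie within $C(\sqrt r+x)$ of $\sqrt m$ with probability at least $1-2e^{-x^2}$, where $C$ is an absolute constant \citep[Theorem 4.6.1]{vershynin2018}. Taking $x=2$ shows that at least half of the sign matrices are $\eta$-good when $K_\eta$ is large enough.

Fix an $\eta$-good $g$. The matrix $A=gg^\top/m$ has rank $r$ and norm at most $2$. Let $h$ be a uniform sign vector and let $Z$ be standard Gaussian. Using $\E\exp\ip{v}{h}\le\exp(\norm{v}^2/2)$,
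\[
\E\exp(h^\top Ah/8)=\E\exp\big(\ip{A^{1/2}Z}{h}/2\big)\le\E\exp(Z^\top AZ/8)=\det(I-A/4)^{-1/2}\le2^{r/2}.
\]
The quantity $m\norm{G(g,g')}_F^2$ is the sum of $h^\top Ah$ over the $r$ columns $h$ of $g'$. So the expectation in part 1 is at most $2^{r^2/2}$ for a uniform sign matrix $g'$. After conditioning on $g'$ being $\eta$-good, it is at most $2\cdot2^{r^2/2}\le e^{r^2}$.

For part 2, take a maximal set of $\eta$-good matrices with pairwise $\norm{G(g,g')}_F^2\le\tau$. Every $\eta$-good $g'$ satisfies $\norm{G(g,g')}_F^2>\tau$ for some member $g$. For nonmembers this is maximality, and for members it holds with $g=g'$, because $G(g,g)$ has unit diagonal and $\tau<r$. By part 1 and Markov's inequality, each member accounts in this way for a fraction at most $e^{r^2-m\tau/8}\le e^{-m\tau/16}$ of the $\eta$-good matrices. \qed

\subsection{Proof of Lemma~\ref{lem:ksz}}

Choose the signs independently and uniformly. If $x_1,\dots,x_s\in\CC^2$ are unit vectors, then $\sum_a\prod_i\abs{x_{i,a_i}}^2=1$. By Hoeffding's inequality for the real and imaginary parts, $\abs{f(x)}>t$ with probability at most $4e^{-t^2/4}$. The unit sphere of $\CC^2$ has a $1/(2s)$-net with at most $(1+4s)^4\le(5s)^4$ points. Take $t^2=16s\log(5s)+8$. A union bound shows that, for some choice of signs, $\abs{f(x)}\le t$ whenever all the $x_i$ lie in the net. Moving the blocks of a maximizer into the net one at a time gives $\Lambda\le t+s\cdot\Lambda/(2s)$, since $f$ is linear in each block. Hence $\Lambda^2\le4t^2\le100s\log(5s)$. \qed

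\subsection{Proof of Lemma~\ref{lem:perm}}

For real homogeneous polynomials $P=\sum_\mu P_\mu x^\mu$ and $P'$ of degree $s$ in $2s$ variables, consider the apolar inner product
\[
[P,P']=P(\partial)P'=\sum_{\abs{\mu}=s}\mu!\,P_\mu P'_\mu.
\]
Here $\mu$ is a multi-index and $\mu!=\prod_j\mu_j!$. By the chain rule, $[P\circ V,P'\circ V]=[P,P']$ for every orthogonal matrix $V$.

The coefficient of $\prod_lx_{l,a'_l}$ in $\prod_i(Gx)_{i,a_i}$ is $\perm G[a,a']$. Since $f$ contains only monomials of this form, $\Phi(G)=[f\circ G,f]$. Take a singular value decomposition $G=U\diag(\sigma)V^\top$. Composing both arguments with $V$ gives
\begin{equation}\label{eqn:svd}
\Phi(G)=\sum_{\abs{\mu}=s}\sigma^\mu\,\mu!\,(f\circ U)_\mu\,(f\circ V)_\mu.
\end{equation}
In part 1 we may take $U=V$, and $\sigma^\mu\ge(1-\eta)^s$. So $\Phi(G)\ge(1-\eta)^s[f,f]=(1-\eta)^s2^s$.

For part 2 we first bound the coefficients. If $x\in\CC^{2s}$ has $\norm{x}^2=s$, then
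\[
\abs{f(x)}\le\Lambda\prod_{i=1}^s\norm{x_i}\le\Lambda
\]
by the inequality of arithmetic and geometric means. The same bound holds for $f\circ U$ and $f\circ V$. Fix $\mu$ with $\abs{\mu}=s$. Let the $j$-th coordinate of $x$ have modulus $\sqrt{\mu_j}$ and an independent uniform phase, so that $\norm{x}^2=s$. By Cauchy's formula, $(f\circ U)_\mu$ is the expectation of $f(Ux)/x^\mu$. Therefore
\[
\abs{(f\circ U)_\mu}\le\Lambda\prod_{j:\mu_j>0}\mu_j^{-\mu_j/2},
\]
and likewise for $V$. Since $t!\le et\,(t/e)^t$ for every integer $t\ge1$,
\begin{equation}\label{eqn:coef}
\mu!\,\abs{(f\circ U)_\mu(f\circ V)_\mu}\le\Lambda^2\prod_{j:\mu_j>0}\frac{\mu_j!}{\mu_j^{\mu_j}}\le\Lambda^2e^{-s}\prod_{j:\mu_j>0}e\mu_j.
\end{equation}

It remains to sum over $\mu$. Put $z=(1-\eta)/(1+\eta)$, so that $z\sigma_j\le1-\eta$ for all $j$. Write $\sigma^\mu=z^{-s}(z\sigma)^\mu$, and then extend the sum to all multi-indices. By~\eqref{eqn:svd} and~\eqref{eqn:coef},
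\begin{align*}
\abs{\Phi(G)}&\le\Lambda^2e^{-s}z^{-s}\prod_{j=1}^{2s}\Big(1+e\sum_{t\ge1}t(z\sigma_j)^t\Big)
=\Lambda^2e^{-s}z^{-s}\prod_{j=1}^{2s}\Big(1+\frac{ez\sigma_j}{(1-z\sigma_j)^2}\Big)\\
&\le\Lambda^2e^{-s}z^{-s}\exp\big(e\norm{G}_*/\eta^2\big).
\end{align*}
The assumption $\norm{G}_*\le\eta^3s$ now gives the claim. \qed

\end{document}
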